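# Sparse backfitting with smoothing splines: the convergence threshold and inconsistency in high dimensions

Claude

*Autonomous unpublished manuscript*

**Summary**

Sparse backfitting, the algorithm behind sparse additive models (SpAM), smooths each partial residual and soft-thresholds the result. We study its cubic smoothing spline version, with cyclic updates and with tuning parameters held fixed during the iteration. For $q\le3$ non-collinear covariates it converges on every data set. For every $q\ge4$ it can alternate forever between the full model and the empty model.

The failure persists in large samples. Let the smoothing parameter have the optimal order, let the threshold satisfy $\lambda\gg n^{-2/5}$, and let $q\to\infty$ with $q=o(n^{4/5}/\log^9n)$. We construct well-conditioned models with two relevant covariates in which, with probability tending to one, the iteration started at zero never settles and has squared error at least $q\lambda^2$ after every sweep. It can therefore be inconsistent under every stopping rule. For well-conditioned models with uniform marginals, normal errors and $s$ smooth components, this order is the worst possible for late iterates up to a factor $\log^4q$, while every fixed point has error $O(s\lambda^2)$. Adaptive weights from a partial smoothing spline do not remove the failure. Changing the norm in the threshold does.

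KEY WORDS: Additive models; Backfitting; Inconsistency; Model selection; Smoothing splines; Sparsity.

Short Title: Sparse backfitting with smoothing splines

## 1 Introduction

Backfitting fits an additive model by applying univariate smoothers to partial residuals in turn. Buja et al. (1989) proved that it converges for symmetric smoothers with eigenvalues in $[0,1]$, a class that includes smoothing splines. Ravikumar et al. (2009) added a soft-thresholding step to select components. A main attraction of their sparse backfitting algorithm is that it accepts any smoother. Their selection theorem, however, concerns orthogonal series smoothers, for which the algorithm is coordinate descent for a group lasso.

Du et al. (2012) built a semiparametric selection procedure around this algorithm. They replaced the series smoother by a smoothing spline, computed adaptive weights from an additive partial smoothing spline, and alternated with a SCAD step for the parametric part. They chose SpAM for its selection and prediction guarantees and observed fast convergence, but their theory covers only the initial estimate. Their method thus raises two questions. Does sparse backfitting still converge after this change of smoother, and does its output still benefit from sparsity?

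The rate theory for sparse additive models does not answer these questions, because it concerns minimizers of convex criteria (Meier et al., 2009; Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Tan and Zhang, 2019). Li (2014) noted that no convergence proof was available beyond series smoothers, and designed a different, convergent algorithm. Haris et al. (2022) showed that smoothing followed by soft-thresholding is an exact block minimization when the roughness penalty is an unsquared seminorm. This does not cover a spline with a fixed smoothing parameter. Lou et al. (2016) showed that series SpAM can be inconsistent when it has as many basis functions as observations, which is an overfitting effect unrelated to the iteration.

We answer both questions for cyclic updates with fixed tuning parameters.

(i) For non-collinear covariates, convergence is guaranteed on all data sets if and only if $q\le3$.

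(ii) With a diverging number of covariates, all iterates started at zero can stay far from the truth. This happens in well-conditioned models with two relevant covariates, both linear, and with smoothing of the optimal order. It also happens with the adaptive weights of Du et al. (2012).

(iii) Under the regularity conditions of Section 2.2, the worst-case error of late iterates is $q\lambda^2$ up to logarithms, whereas every fixed point has error $O(s\lambda^2)$. The fixed-point equations exploit sparsity, but in the worst case the algorithm does not.

The proof for $q\le3$ uses the multiplier method of Zames and Falb (1968) and Willems and Brockett (1968), which Lessard et al. (2016) applied to optimization algorithms. Our multiplier is a fractional difference of order $1/3$. A dependence on the number of blocks is also known for the alternating direction method of multipliers (Chen et al., 2016).

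Section 2 states the results, Section 3 constructs the two counterexamples, and Section 4 discusses their scope. Formal conditions and proofs are in the Appendix.

## 2 Method and Theory

Consider the model

$$y_i=\mathbf x_i'\boldsymbol\beta_0+\sum_{k=1}^qf_{0k}(t_{ik})+\epsilon_i,\qquad t_{ik}\in[0,1],\quad i=1,\dots,n.\tag{2.1}$$

The coefficient vector is held fixed during backfitting, so we omit the parametric part until Section 2.3.1. Let $\langle\cdot,\cdot\rangle_n$ be the sample covariance with divisor $n$, and $\|\cdot\|_n$ the associated norm. We center the response vector $y$. All residuals and spline fits are then centered automatically.

Given smoothing matrices $S_k$ and thresholds $\lambda_k\ge0$, a *sweep* of sparse backfitting performs, for $k=1,\dots,q$ in turn,

$$R_k=y-\sum_{j\ne k}f_j,\qquad g_k=S_kR_k,\qquad f_k=\Big[1-\frac{\lambda_k}{\|g_k\|_n}\Big]_+g_k,\tag{2.2}$$

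with $f_k=0$ if $g_k=0$. Let $\widehat f^{(m)}$ be the result of $m$ sweeps started at zero. For the cubic smoothing spline with parameter $\mu>0$, the fit $g_k$ minimizes $\|R_k-g\|_n^2+\mu J(g)$ over centered functions of $t_k$, where $J(g)=\int_0^1(g'')^2$.

### 2.1 Convergence on a Fixed Data Set

Call $S_1,\dots,S_q$ *regular* if, as operators on centered vectors, they are symmetric with eigenvalues in $[0,1]$, and their eigenspaces for the eigenvalue one are linearly independent. Cubic smoothing splines are regular whenever the centered covariate vectors are linearly independent.

**THEOREM 2.1.** *(a) Let $q\le3$ and let the smoothers be regular. For every $y$ and all thresholds, (2.2) has a unique fixed point and converges to it from every starting value.*

*(b) Let $q\ge4$ and $\lambda_1,\dots,\lambda_q>0$. There are $n$, $\mu$ and a nonempty open set of data sets, with regular cubic smoothing splines, on which all components of $\widehat f^{(m)}$ are nonzero for every odd $m$ and all are zero for every even $m$.*

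In particular, for $q\ge4$ there is in general no criterion that decreases strictly at every sweep that changes the fit.

### 2.2 Error with a Diverging Number of Components

From now on the smoothers are cubic smoothing splines. We measure error by $\|f\|_P^2=\operatorname{Var}\{\sum_kf_k(t_k)\}$, where $(t_1,\dots,t_q)$ is a new draw of the covariates.

Conditions (C1)–(C2) in the Appendix require normal errors, uniform marginals, a well-conditioned design and at most $s$ nonzero smooth components. Condition (C3) is

$$\mu\asymp n^{-4/5},\qquad q\to\infty,\qquad q\log^9n=o(n^{4/5}),\qquad n^{2/5}\lambda\to\infty.\tag{2.3}$$

Its last part puts $\lambda$ above the noise level of a univariate fit. Condition (C4) allows data-dependent thresholds comparable to $\lambda$, and holds when $\lambda_k\equiv\lambda$.

**THEOREM 2.2.** *For any sequences satisfying (2.3), there are models, depending on $n$ and satisfying (C1)–(C2) with absolute constants, with the following properties. Exactly two components are nonzero, both linear with slopes of order $\lambda\sqrt q$. All bivariate covariate densities are $1+O(q^{-1/2})$ uniformly. For thresholds satisfying (C4), with probability tending to one and simultaneously for all $m\ge1$,*

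$$\|\widehat f^{(m)}-f_0\|_P^2\ge q\lambda^2,\qquad \|\widehat f^{(m+1)}-\widehat f^{(m)}\|_P^2\ge q\lambda^2,$$

*and $\widehat f^{(m)}$ selects at least $q/10$ irrelevant covariates.*

For example, take any $\lambda\to0$ with $\lambda\ge n^{-2/5}\log^5n$, and $q=\lfloor\lambda^{-2}\rfloor$. The signal then has constant order and $q<n$. Yet the error is bounded away from zero, whichever sweep is reported.

The next result shows that the iteration is responsible, and that the example is nearly the worst possible.

**THEOREM 2.3.** *Under (C1)–(C4), the following hold with probability tending to one, for a constant $C$.*

*(a) The iteration (2.2) has a fixed point, and every fixed point $f$ satisfies $\|f-f_0\|_P^2\le Cs\lambda^2$.*

*(b) $\limsup_{m\to\infty}\|\widehat f^{(m)}-f_0\|_P^2\le Cq\lambda^2\log^4q$.*

Since $n^{2/5}\lambda$ may diverge arbitrarily slowly, the bound in (a) can be made arbitrarily close to the minimax rate $sn^{-4/5}$ (Raskutti et al., 2012).

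### 2.3 Further Issues

#### 2.3.1 Adaptive weights and the parametric part

Du et al. (2012) start from the additive partial smoothing spline $(\widetilde{\boldsymbol\beta},\widetilde f)$, which minimizes $\|y-\mathbf X\boldsymbol\beta-\sum_kf_k\|_n^2+\mu\sum_kJ(f_k)$. They then run (2.2) on $y-\mathbf X\widetilde{\boldsymbol\beta}$, which we again center, with $\lambda_k=\bar\lambda\|\widetilde f_k\|_n^{-\gamma}$. This loop is meant to converge before the first SCAD step.

**COROLLARY 2.4.** *Let $\mu$ and $q$ be as in (2.3), fix $\gamma>0$, and let $n^{2(1+\gamma)/5}\bar\lambda\to\infty$. There is a sequence $\lambda\asymp n^{2\gamma/5}\bar\lambda$ with the following property. Add to the corresponding model of Theorem 2.2 a term $\mathbf x'\boldsymbol\beta_0$, where $\mathbf x$ has a fixed bounded distribution with nonsingular covariance and is independent of the other variables. Then the conclusions of Theorem 2.2 hold for this first backfitting loop.*

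#### 2.3.2 A convergent modification

Replace $\|g_k\|_n$ in (2.2) by $\langle R_k,g_k\rangle_n^{1/2}$. The two quantities agree for projection smoothers and cost the same to compute. The modified algorithm is coordinate descent for

$$\frac12\Big\|y-\sum_kf_k\Big\|_n^2+\frac\mu2\sum_kJ(f_k)+\sum_k\lambda_k\{\|f_k\|_n^2+\mu J(f_k)\}^{1/2}.\tag{2.4}$$

This form of penalty is due to Meier et al. (2009), and Li (2014) developed a convergent backfitting algorithm for symmetric smoothers. We claim no novelty for the modification. We record it to show that it removes the failure under the same conditions.

**PROPOSITION 2.5.** *For regular cubic smoothing splines and any $q$, the modified algorithm converges to the minimizer of (2.4). Under (C1)–(C4), its limit satisfies the bound of Theorem 2.3(a) with probability tending to one.*

## 3 Counterexamples

### 3.1 A Cycle between the Full and the Empty Model

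For $k=0,\dots,q$, let $p_k\in\mathbb R^2$ be the unit vector at angle $\omega_0+k\pi/q$, so that $p_q=-p_0$. Put

$$a_k=p_{k-1}-p_k,\qquad d_k=\sum_{j>k}a_j-\sum_{j<k}a_j=p_{k-1}+p_k.$$

Then $a_k\perp d_k$ and $|d_k|/|a_k|=\cot\{\pi/(2q)\}$. This ratio exceeds $2$ exactly when $q\ge4$. Let $\ell_k$ be the unit vector bisecting the angle between $a_k$ and $d_k$.

Let $z_1,z_2,z_3$ be the vertices of an equilateral triangle with $\sum z_j=0$ and $\frac13\sum z_jz_j'=I$. A label $(j_1,\dots,j_q)\in\{1,2,3\}^q$ defines the design point with $t_k=1/2+\ell_k'z_{j_k}/3$. Choose $\omega_0$ so that each covariate has three distinct values. The design contains every label once, and each of the three constant labels $N$ more times. The response is chosen in Section A.2.

### 3.2 A Self-Sustained Oscillation in a Sparse Model

Let $Z=(Z_0,\dots,Z_5)'$ have independent coordinates, uniform on $[-\sqrt3,\sqrt3]$, and let $e_0,\dots,e_5$ be the coordinate vectors. Put $\phi(t)=\sqrt{12}(t-1/2)$. The two relevant covariates are defined by $\phi(t)=Z_4$ and $\phi(t)=Z_5$.

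The irrelevant covariates form ten blocks of size $N=\lfloor(q-2)/10\rfloor$. Each block has a *gate* $\ell\in\mathbb R^6$ and a unit *direction* $c\perp\ell$. Given $Z$, these covariates are independent, and $t_k$ has density $1+\Lambda_kZ$, where

$$\Lambda_kU=N^{-1/2}\{L^{-1/2}(\ell'U)\,\phi+L\,(c'U)\,\psi\},\qquad U\in\mathbb R^6.\tag{3.1}$$

Here $\kappa$ and $L$ are absolute constants chosen in Section A.3. The function $\psi$ is a normalized eigenfunction of the population spline smoother (Section A.1) with eigenvalue $\kappa_n/L^2$, where $\kappa_n\in[\kappa,2\kappa]$. Any leftover covariates have $\Lambda_k=0$ and are visited last.

Write $1^+=2$, $2^+=3$ and $3^+=1$. A sweep visits the block $P_0$, then the two relevant covariates, then the groups $P_1,P_2,P_3$ of three blocks each.

| Block | Gate $\ell$ | Direction $c$, up to normalization |
|---|---|---|
| $P_0$ | $e_5$ | $e_4+e_0+e_3/10$ |
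| First block of $P_i$ | $120\,e_{i^+}$ | $e_0-e_i$ |
| Second block of $P_i$ | $120\,e_{i^+}$ | $2e_0+e_i$ |
| Third block of $P_i$ | $e_{i^+}$ | $e_0-e_i$ |

Both true components equal $10\rho\,\phi$, where $\rho=\lambda\sqrt{NL}$.

The mechanism is as follows. The linear term in (3.1) passes through the spline unshrunk and decides whether the threshold is crossed. The term in $\psi$ is shrunk so much that it hardly affects $\|g_k\|_n$. Summed over a block, it nevertheless removes the part of the residual along $c'Z$. Each block is therefore a projection that the residual can switch on and off. The three groups switch one another in a ring, and $P_0$ starts the ring.

## 4 Discussion

Smoothing and thresholding cannot be combined freely in backfitting. With a smoothing spline, the usual update has statistically good fixed points under our conditions, but the iteration need not approach them. The modification in Section 2.3.2 avoids this at no extra cost per update.

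Our negative results concern the worst case. The design of Section 3.2 depends on $n$, and its covariates are visited in a particular order. There is thus no conflict with the good behavior that Du et al. (2012) observed for independent covariates, or with the theorems of Ravikumar et al. (2009). We have not treated random update orders, warm starts, or smoothing parameters that are re-selected inside the loop.

## Appendix

### A.1 Conditions and Two Lemmas

For functions, $\|\cdot\|$ is the $L_2[0,1]$ norm, and $J(g,h)=\int g''h''$. Constants $C$ may depend on $\sigma$, $c_0$, $C_0$ and the constants in $\mu\asymp n^{-4/5}$.

(C1) The observations are i.i.d. The errors are $N(0,\sigma^2)$, with $\sigma>0$ fixed, and independent of the covariates. Each $t_k$ is uniform on $[0,1]$. For fixed $0<c_0\le1\le C_0$ and all mean zero $f_k\in L_2$,
$$c_0\sum_k\|f_k\|^2\le\|f\|_P^2\le C_0\sum_k\|f_k\|^2.$$

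(C2) Each $f_{0k}$ has mean zero and $J(f_{0k})\le1$. At most $s$ of them are nonzero, where $1\le s\le q$.

(C3) The sequences $\mu,q,\lambda$ satisfy (2.3).

(C4) With probability tending to one, $\lambda_k\le2\lambda$ for all $k$, and $\lambda_k\ge\lambda$ whenever $f_{0k}=0$.

**LEMMA A.1.** *For regular smoothers, (2.2) has a fixed point and every sequence of iterates is bounded.*

*Proof.* After one sweep the iterate lies in $\prod_k\operatorname{range}(S_k)$. On this space the quadratic form $\|\sum_kf_k\|_n^2+\sum_k\langle f_k,(S_k^{-1}-I)f_k\rangle_n$ is positive definite, by regularity. With zero thresholds a sweep is the block Gauss–Seidel map for this form, so its linear part $G$ has spectral radius below one.

Thresholding changes each update by at most $\lambda_k$. A general sweep is therefore $f\mapsto Gf+h(f)$, with $h$ bounded and continuous. In a norm in which $G$ contracts, all large balls are invariant. Brouwer's theorem gives a fixed point. □

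Let $\mathcal H$ be the space of mean zero functions with $J(g)<\infty$, with inner product $\langle g,h\rangle_\mu=\int gh+\mu J(g,h)$. On $\mathcal H^q$ we sum over components. Since $\|\cdot\|_n$ and $\|\cdot\|_P$ ignore constants, we regard fitted splines as elements of $\mathcal H$.

The classical modes of a free beam give an $L_2$-orthonormal basis $\phi_1=\phi,\phi_2,\dots$ of the mean zero functions, with
$$\sup_j\|\phi_j\|_\infty<\infty,\qquad J(\phi_i,\phi_j)=\nu_j1\{i=j\},\qquad\nu_1=0,\qquad\nu_j/(\pi j)^4\to1.$$
The population smoother is $K\phi_j=\phi_j/(1+\mu\nu_j)$. It satisfies $\langle Kg,h\rangle_\mu=\int gh$ and $\|Kg\|_\mu\le\|g\|$, and $\operatorname{tr}K\asymp\operatorname{tr}K^2\asymp n^{1/5}$. As $\mu\to0$ and $\nu_{j+1}/\nu_j\to1$, the function $\psi$ of Section 3.2 exists for large $n$.

Define operators $\Gamma,\Gamma_n$ on $\mathcal H^q$ and an element $\zeta\in\mathcal H^q$ by
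$$\langle\Gamma f,h\rangle_\mu=\operatorname{Cov}\Big(\sum f_k,\sum h_k\Big),\quad\langle\Gamma_nf,h\rangle_\mu=\Big\langle\sum f_k,\sum h_k\Big\rangle_n,\quad\langle\zeta,h\rangle_\mu=\Big\langle\epsilon,\sum h_k\Big\rangle_n.$$
Put $D=\Gamma_n-\Gamma$. Since $\Gamma_{kk}=K$, the normal equation of the spline in (2.2) is

$$(I+D_{kk})g_k=\zeta_k+(\Gamma_nf_0)_k-\sum_{j\ne k}(\Gamma_n)_{kj}f_j.\tag{A.1}$$

**LEMMA A.2.** *Under (C1) and (C3), there is $\eta_n=o(\log^{-4}n)$ such that, with probability tending to one, $\|D\|\le\eta_n$ and $\max_k\|\zeta_k\|_\mu\le Cn^{-2/5}$.*

*Proof.* Let $X_i\in\mathcal H^q$ represent the functional $f\mapsto\sum_kf_k(t_{ik})$. Then $EX_i=0$ and $\|EX_i\otimes X_i\|\le C_0$. Each component of $X_i$ has squared norm at most $C\operatorname{tr}K\le Cn^{1/5}$.

Theorem 3.1 of Rudelson and Vershynin (2007) states that, for i.i.d. vectors with $\|X_i\|\le B$ and $\|EX_i\otimes X_i\|\le1$,
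$$E\Big\|n^{-1}\sum_iX_i\otimes X_i-EX_1\otimes X_1\Big\|\le CB(\log n/n)^{1/2}$$
whenever the right side is below one. The constant is free of the dimension, so the bound extends to $\mathcal H^q$ by finite-dimensional approximation. Also $E\|\bar X\|_\mu^2\le Cqn^{-4/5}$. Hence $E\|D\|\le C(qn^{-4/5}\log n)^{1/2}=o(\log^{-4}n)$.

Given the design, $\zeta_k$ is centered Gaussian with covariance $\sigma^2(\Gamma_n)_{kk}/n$. Its trace is at most $Cn^{-4/5}$, and its norm is at most $2\sigma^2/n$ when $\|D\|\le1$. Gaussian concentration and a union bound finish the proof. □

We also use the triangular truncation bound (Kwapień and Pełczyński, 1970). The strictly lower, or upper, triangular part of a $q\times q$ block operator $B$ has norm at most $\lceil\log_2q\rceil\|B\|$. Indeed, repeated halving of the index set splits it into that many operators, each a direct sum of submatrices of $B$.

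In Sections A.3 and A.4 we work on the events of Lemma A.2 and (C4), with $n$ large. The arguments are then deterministic, and all $o(1)$ terms are uniform over sweeps.

### A.2 Proof of Theorem 2.1

*Part (a).* By adding zero smoothers we may take $q=3$. Let $f^*$ be a fixed point, with smoothed residuals $g_k^*$. Number the single updates $l=1,2,\dots$, and let update $l$ concern component $k=k(l)$. Let $x_l$, $b_l$ and $u_l$ be the values of $f_k$, $g_k-f_k$ and $y-\sum_jf_j$ after update $l$, minus their values at the fixed point. These sequences are bounded by Lemma A.1. They satisfy

$$x_l+b_l=S_k(x_l+u_l),\qquad b_l\in\partial h_k(x_l),\tag{A.2}$$

where $h_k(x)=\lambda_k\|f_k^*+x\|_n-\lambda_k\|f_k^*\|_n-\langle g_k^*-f_k^*,x\rangle_n$. This function is convex, with $h_k(0)=0$ and $0\in\partial h_k(0)$. Also $u_l=-(x_l+x_{l-1}+x_{l-2})$ for $l\ge3$.

Fix $T$ and set all three sequences to zero outside $1\le l\le T$. Then (A.2) holds for all integers $l$. Write $u=v+w$, where $v_l=-(x_l+x_{l-1}+x_{l-2})$. The sequence $w$ is supported on $\{1,2,T+1,T+2\}$ and is bounded uniformly in $T$. For sequences, $\langle\cdot,\cdot\rangle$ denotes the sum over $l$ of $\langle\cdot,\cdot\rangle_n$.

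Expand $(1-z)^{1/3}=1-\sum_{j\ge1}m_jz^j$, where $m_j>0$ and $\sum m_j=1$. Define
$$(Mx)_l=\sum_{j\ge1}m_j(x_l-x_{l-3j}).$$
The operator $M$ links only updates of the same component, and $\langle x,Mx\rangle\ge0$ for every finitely supported $x$. Convexity gives $\langle b_l,x_l-x_{l-3j}\rangle_n\ge h_k(x_l)-h_k(x_{l-3j})$. Summing over $l$ and $j$,

$$\langle b,Mx\rangle\ge0.\tag{A.3}$$

Let $\Pi_k$ be the projection onto the range of $S_k$, and let $\varsigma>0$ be a lower bound for the positive eigenvalues of all the $S_k$. Put
$$a_l=\Pi_ku_l-b_l=(\Pi_k-S_k)(x_l+u_l).$$
The matrix $(\Pi_k-S_k)S_k-\varsigma(\Pi_k-S_k)^2$ is nonnegative definite. Apply its square root to $x_l+u_l$ and use the positivity of $M$ to get

$$\langle a,M(x+b)\rangle\ge\varsigma\langle a,Ma\rangle.\tag{A.4}$$

Both $(Mx)_l$ and $a_l$ lie in the range of $S_k$. Adding (A.3) and (A.4) therefore yields

$$0\le\langle u,Mx\rangle+\langle a,Mu\rangle-(1+\varsigma)\langle a,Ma\rangle.\tag{A.5}$$

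Now take Fourier transforms, $\widehat x(\omega)=\sum_lx_le^{-il\omega}$. The symbol of $M$ is $M(\omega)=(1-e^{-3i\omega})^{1/3}$. Also $\widehat v=-\chi\widehat x$, where $\chi(\omega)=e^{-i\omega}(1+2\cos\omega)$. Put
$$W=\frac{|M|^2}{4\operatorname{Re}M},\qquad\|u\|_W^2=\frac1{2\pi}\int_{-\pi}^\pi W\,\|\widehat u\|_n^2\,d\omega.$$
Completing the square in $\widehat a$ bounds the sum of the last two terms of (A.5) by $\|u\|_W^2/(1+\varsigma)$.

We claim that, almost everywhere,

$$\operatorname{Re}(\bar\chi M)\ge W|\chi|^2.\tag{A.6}$$

With $\alpha=\arg M$ and $\alpha'=\arg(\bar\chi M)$, this says $4\cos\alpha\cos\alpha'\ge|\chi|$. By symmetry it suffices to consider $\omega\in(0,\pi]$.

- If $\omega<2\pi/3$, then $\alpha=\pi/6-\omega/2$ and $\alpha'=\pi/6+\omega/2$. The left side is $1+2\cos\omega=|\chi|$.
- If $\omega>2\pi/3$, then $\alpha=-\alpha'=(\pi-\omega)/2$. The left side is $2-2\cos\omega=|\chi|+3$.

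This proves (A.6). Together with (A.5) it gives
$$\|v\|_W^2\le-\langle v,Mx\rangle\le\langle w,Mx\rangle+\frac{\|v+w\|_W^2}{1+\varsigma}.$$
The quantities $\langle w,Mx\rangle$ and $\|w\|_W$ are bounded uniformly in $T$. Hence so is $\|v\|_W$.

Since $|\alpha|\le\pi/6$, we have $W\asymp|M|$, so $1/W$ is integrable. Thus $L_2(W)$ embeds continuously in $L_1$. A weak limit point of $\widehat v$ as $T\to\infty$ is therefore integrable, and its $l$th Fourier coefficient is the untruncated $u_l$ for every $l\ge3$. By the Riemann–Lebesgue lemma, $u_l\to0$.

Let $(\bar x_k,\bar b_k)_{k\le3}$ be a limit point of $(x_{3m+k},b_{3m+k})_{k\le3}$. Then $\sum_k\bar x_k=0$. By (A.2), $\bar b_k=(S_k-I)\bar x_k$ and $\langle\bar x_k,\bar b_k\rangle_n\ge0$. It follows that $S_k\bar x_k=\bar x_k$, and regularity gives $\bar x_k=0$. So the iterates converge to $f^*$ from every starting value, which also proves uniqueness.

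*Part (b).* Use the design of Section 3.1. Identify $a\in\mathbb R^2$ with the centered function of $t_k$ that takes the value $a'z_{j_k}$. This identification is an isometry. Functions $a$ and $b$ of two different covariates have inner product $\tau a'b$, where $\tau=3N/(3N+3^q)<1$.

These $q$ two-dimensional spaces are the ranges of the $S_k$. They are linearly independent, because the sum of the functions $b_1,\dots,b_q$ has squared norm $\tau|\sum b_k|^2+(1-\tau)\sum|b_k|^2$. In particular, the smoothers are regular.

On its range, $S_k$ fixes the linear function $\ell_k$ and multiplies the orthogonal direction by some $\varsigma_k\in(0,1)$, with $\varsigma_k\to0$ as $\mu\to\infty$. Let $F_k$ be the function $a_k$ of $t_k$, and put $G_k=\sum_{j>k}F_j-\sum_{j<k}F_j$. For $N$ and $\mu$ large,

$$\langle F_k,S_kG_k\rangle_n=\tfrac12\tau(1-\varsigma_k)|a_k||d_k|>|a_k|^2=\|F_k\|_n^2.\tag{A.7}$$

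By independence of the ranges, $y\mapsto(S_1y,\dots,S_qy)$ maps onto their product. With $v_k=F_k/\|F_k\|_n$ and $\delta>0$, we may therefore choose $y$ such that
$$S_k\Big(y-\delta\sum_{j<k}F_j\Big)=(\lambda_k+\delta\|F_k\|_n)v_k\quad\text{for all }k.$$
The first sweep gives $f_k=\delta F_k$. In the second sweep, if $f_1,\dots,f_{k-1}$ have been set to zero, then $g_k=(\lambda_k+\delta\|F_k\|_n)v_k-\delta S_kG_k$. For small $\delta$, (A.7) gives
$$\|g_k\|_n=\lambda_k+\delta\{\|F_k\|_n-\langle v_k,S_kG_k\rangle_n\}+O(\delta^2)<\lambda_k.$$
So the second sweep returns to zero. All threshold comparisons are strict, and spline smoothing matrices depend continuously on the design points. The same pattern therefore holds on a neighborhood of this data set. □

### A.3 Proof of Theorem 2.2

Here $O(\delta)$ denotes a quantity bounded by an absolute constant times $\delta$. Fix a sufficiently small absolute $\delta>0$, and then $\kappa\ge1$ with $e^{-\kappa/4}\le\delta$. Put $B_1=10^4\kappa$ and $B_2=e^{2+20\kappa}(16+B_1)$. Finally, take $L$ so large that

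$$120^2B_2/L\le\delta/2,\qquad2\kappa B_2/\sqrt L\le0.1,\tag{A.8}$$

and put $B_3=4LB_2+1$.

*Step 1: the design.* The function $\Lambda_kZ$ in (3.1) is $O(N^{-1/2})$ uniformly, and $EZ=0$. So the conditional densities are positive, the marginals are uniform, and the bivariate densities are $1+O(q^{-1/2})$.

For the relevant covariate with $\phi(t_k)=Z_j$, define $\Lambda_kU=(e_j'U)\phi$. For every $k$, the $L_2$ adjoint then satisfies
$$F_k:=\Lambda_k^*f_k=E\{Zf_k(t_k)\}.$$
Conditional independence gives $\Gamma_{kj}=K\Lambda_k\Lambda_j^*$ for $j\ne k$, so
$$\|f\|_P^2=\sum_k(\|f_k\|^2-|F_k|^2)+\Big|\sum_kF_k\Big|^2.$$
For irrelevant $k$ we have $\|\Lambda_k\|^2\le L^2/N$. Hence $\sum_k\|\Lambda_k\|^2\le2+10L^2\le(4L)^2$, which gives the upper bound in (C1).

For the lower bound, the display implies $\sum_{\rm irr}\|f_k\|^2\le2\|f\|_P^2$. The two relevant $F_k$ are orthogonal, so
$$\sum_{\rm rel}|F_k|^2\le2\Big|\sum_kF_k\Big|^2+20L^2\sum_{\rm irr}\|f_k\|^2.$$
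Since also $\sum_{\rm rel}(\|f_k\|^2-|F_k|^2)\le\|f\|_P^2$, (C1) holds with absolute constants. Condition (C2) is immediate.

*Step 2: one sweep.* Divide the response, the fits and the thresholds by $\rho$. Then $\lambda=(NL)^{-1/2}$, the true components are $10\phi$, and $\|\zeta\|_\mu=o(1)$. We track the vector
$$V=10(e_4+e_5)-\sum_kF_k=E\Big\{Z\sum_k(f_{0k}-f_k)(t_k)\Big\},$$
with coordinates $V_0,\dots,V_5$. Let $U_k=V+F_k^{\rm old}$, evaluated just before component $k$ is updated. Write $f_k^{\rm new}=\theta_kg_k$, with $\theta_k\in[0,1]$.

Since $f_{0k}=\Lambda_k\Lambda_k^*f_{0k}$, equation (A.1) becomes

$$g_k=K\Lambda_kU_k+\xi_k,\tag{A.9}$$

where
$$\xi_k=\zeta_k+(Df_0)_k-D_{kk}g_k-\sum_{j<k}D_{kj}f_j^{\rm new}-\sum_{j>k}D_{kj}f_j^{\rm old}.$$

Suppose that, at the start of the sweep,

$$\sum_k|F_k|\le B_1,\qquad\|f\|_\mu\le B_3.\tag{A.10}$$

This holds for the first sweep. Triangular truncation gives $\|\xi\|_\mu\le o(1)(1+\|g\|_\mu)$, and (A.9) gives $\|g\|_\mu\le4L\max_k|U_k|+\|\xi\|_\mu$. Moreover,
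$$|U_k|\le15+B_1+\sum_{j<k}|F_j^{\rm new}|,\qquad|F_j^{\rm new}|\le\|\Lambda_j^*K\Lambda_j\|\,|U_j|+\|\Lambda_j\|\,\|\xi_j\|_\mu,$$
and $\sum_j\|\Lambda_j^*K\Lambda_j\|\le2+20\kappa$. The discrete Gronwall inequality yields
$$\max_k|U_k|\le e^{2+20\kappa}(15+B_1+4L\|\xi\|_\mu).$$
Combining the three bounds,

$$\|\xi\|_\mu=o(1),\qquad\max_k|U_k|\le B_2,\qquad\|f^{\rm new}\|_\mu\le\|g\|_\mu\le B_3.\tag{A.11}$$

The second part of (A.10) thus carries over to the next sweep. The first part is verified in Step 4.

We also have $\big|\|g_k\|_n-\|K\Lambda_kU_k\|\big|\le\sqrt{\eta_n}\|g_k\|_\mu+\|\xi_k\|_\mu$, so

$$\sum_k\big(\|g_k\|_n-\|K\Lambda_kU_k\|\big)^2=o(1).\tag{A.12}$$

For the relevant covariate attached to $Z_j$, (A.9) reads $g_k=(e_j'U_k)\phi+\xi_k$, and $(1-\theta_k)\|g_k\|_n\le2\lambda=o(1)$. Its update therefore makes $V_j=o(1)$, and it changes no other coordinate of $V$.

*Step 3: one block.* The *mass* of a block is the sum of its $|F_k|$. A block is *idle* if its mass is at most $2\delta$. With $V$ evaluated just before the block is visited, its gate is *closed* if $|\ell'V|\le1/2$ and *open* if $|\ell'V|\ge5$. We prove two facts.

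(i) A block with a closed gate is idle after the visit.

(ii) Suppose the block is idle before the visit and $|c'V|\le160$. Then the visit changes $V$ to $(I-\tau cc')V+O(\delta)$ for some $\tau\in[0,1]$, and leaves mass at most $400\kappa$. We may take $\tau=0$ if the gate is closed and $\tau=1$ if it is open.

By (3.1), (A.8), (A.9) and (A.11), the members of the block satisfy

$$F_k^{\rm new}=\theta_k\frac{\kappa_n}Ncc'U_k+r_k,\qquad\sum_k|r_k|\le\frac{120^2B_2}L+L\|\xi\|_\mu\le\delta.\tag{A.13}$$

So every partial sum of the new $F_k$ lies within $\delta$ of the line spanned by $c$. The same holds for the old $F_k$, which are zero or come from the previous sweep. As $c\perp\ell$, we get $|\ell'U_k-\ell'V|\le240\delta\le0.1$ throughout the block.

Next,
$$\|K\Lambda_kU_k\|^2/\lambda^2=(\ell'U_k)^2+(\kappa_n^2/L)(c'U_k)^2.$$
Using (A.8), (A.12) and $N\lambda^2=1/L$, we conclude that
$$\big|\,\|g_k\|_n/\lambda-|\ell'V|\,\big|\le0.3$$
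for all but $o(N)$ members of the block. Apart from these exceptions, (C4) gives $\theta_k=0$ if the gate is closed and $\theta_k\ge1/2$ if it is open. In the closed case, (A.13) bounds the new mass by $2\kappa B_2\,o(1)+\delta$. This proves (i).

The update of member $k$ maps the current $V$ to $(I-\theta_k\kappa_ncc'/N)(V+F_k^{\rm old})-r_k$. These matrices are contractions. For an idle block, the visit therefore produces $(I-\tau cc')V$ up to an error of at most $3\delta$, where $1-\tau=\prod_k(1-\theta_k\kappa_n/N)$. Along the way $|c'U_k|\le160+3\delta$, so (A.13) gives the mass bound. If the gate is open, then $1-\tau\le e^{-\kappa/4}\le\delta$. If it is closed, then $V$ changes by at most $4\delta$, by (i). This proves (ii).

*Step 4: the ring.* For $i\in\{1,2,3\}$, say that *state $i$* holds if all blocks outside $P_i$ are idle and
$$1\le|V_0|\le150,\qquad1/20\le|V_i/V_0|\le1/5.$$

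Suppose that state $i^+$ holds when $P_i$ is about to be visited. By (A.13), $V_i=O(\delta)$, and $V_{i^+}$ changes by only $O(\delta)$ during the visit. The first two gates of $P_i$ are therefore open. The third is closed if $|V_0|\le2$ and open if $|V_0|\ge120$.

Let $v$ be the value of $V_0$ before the visit. By (ii), the pair $(V_0,V_i)$ moves as follows, up to $O(\delta)$:
$$v\,(1,0)\ \to\ v\Big(\frac12,\frac12\Big)\ \to\ v\Big(-\frac1{10},\frac15\Big)\ \to\ v\Big(-\frac1{10}+\frac{3\tau}{20},\ \frac15-\frac{3\tau}{20}\Big).$$
Consequently

$$\sum_{k\in P_i}F_k=v\Big\{\Big(\frac{11}{10}-\frac{3\tau}{20}\Big)e_0-\Big(\frac15-\frac{3\tau}{20}\Big)e_i\Big\}+O(\delta).\tag{A.14}$$

The factor $11/10-3\tau/20$ lies in $[0.95,1.1]$. It equals $1.1$ if $|v|\le2$ and $0.95$ if $|v|\ge120$. Up to $O(\delta)$, the $e_0$ coordinate of (A.14) thus has modulus in $[1.1,142.5]$, and the ratio of the $e_i$ coordinate to it has modulus in $[1/19,2/11]$. Hence state $i$ holds whenever all other blocks are idle, until $P_i$ is visited again.

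The next group to be visited is $P_{i^+}$. Its gates read the coordinate belonging to the third group. That group is idle, so this coordinate is $O(\delta)$. By (i), $P_{i^+}$ becomes idle. The group visited after that is the $P_j$ with $j^+=i$, and the argument repeats, provided $P_0$ stays idle. Errors do not accumulate, because each repetition uses only the definition of a state.

It remains to start the ring. Initially $V=10(e_4+e_5)$, so the gate of $P_0$ is open. By (ii), after its visit,
$$\sum_{k\in P_0}F_k=\frac{10}{2.01}(e_4+e_0+e_3/10)+O(\delta).$$
The relevant covariates then make $V_5=o(1)$, as they do in every sweep. The groups $P_1,P_2,P_3$ never change $V_5$, since each $F_k$ lies in the span of its gate and its direction. So the gate of $P_0$ is closed in all later sweeps.

In the first sweep, the gates of $P_1$ are closed. The group $P_2$ then meets the inequalities of state 3, with $P_0$ in the role of $P_3$, so (A.14) holds with $i=2$. The gates of $P_3$ are closed. In the second sweep $P_0$ becomes idle, and state 2 holds when $P_1$ is about to be visited. The ring has started.

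At the end of every sweep each block has mass at most $400\kappa$, and each relevant $|F_k|$ is at most $11$. This proves the first part of (A.10) and completes the induction over sweeps.

*Step 5: conclusion.* After odd sweeps, only $P_2$ is not idle. After even sweeps, only $P_1$ and $P_3$ are not idle. Thus

- after odd sweeps, $|V_2|\ge1/20-O(\delta)$ and $V_1=O(\delta)$;
- after even sweeps, $|V_1|\ge1/20-O(\delta)$.

The coordinates of $Z$ are orthonormal. By Bessel's inequality, both norms in the theorem are at least $\rho/25$ on the original scale. Also $\rho^2/625=\lambda^2NL/625\ge q\lambda^2$. Finally, every sweep visits at least two blocks with open gates, which select $2N-o(N)\ge q/10$ irrelevant covariates. □

### A.4 Proofs of Theorem 2.3 and Proposition 2.5

For functions of $t_k$ put $\langle g,h\rangle_*=\langle g,h\rangle_n+\mu J(g,h)$, and sum over components on $\mathcal H^q$. Let $Q(f)=\|\sum_kf_k\|_n^2+\mu\sum_kJ(f_k)$. By Lemma A.2 and (C1),
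$$\|f\|_*=\{1+o(1)\}\|f\|_\mu,\qquad\tfrac12c_0\|f\|_\mu^2\le Q(f)\le2C_0\|f\|_\mu^2.$$
Applying the lower bound to linear functions shows that the smoothers are regular, so Lemma A.1 applies. Since $\|f\|_P^2\le C_0\|f\|_\mu^2$, it suffices to bound errors in $\|\cdot\|_\mu$. Write $b_k=g_k-f_k$, and note that $\sqrt\mu=o(\lambda)$.

*Theorem 2.3(a).* We adapt the usual argument for penalized estimators (Meier et al., 2009) to the fixed-point equations. Thresholding gives

$$\|b_k\|_n\le\lambda_k,\qquad J(b_k,f_k)\ge0,\qquad\langle b_k,f_k\rangle_*\ge\lambda_k\|f_k\|_*.\tag{A.15}$$

At a fixed point, with $\Delta=f-f_0$, the normal equation reads

$$\langle\zeta_k-(\Gamma_n\Delta)_k,h\rangle_\mu=\mu J(f_k,h)+\langle b_k,h\rangle_*,\qquad h\in\mathcal H.\tag{A.16}$$

Taking $h=\Delta_k$ and summing,

$$Q(\Delta)=\sum_k\{\langle\zeta_k,\Delta_k\rangle_\mu-\mu J(f_{0k},\Delta_k)-\langle b_k,\Delta_k\rangle_*\}.\tag{A.17}$$

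If $f_{0k}=0$, the $k$th term is nonpositive, by (A.15) and $\|\zeta_k\|_\mu=o(\lambda)$. Otherwise,
$$-\langle b_k,\Delta_k\rangle_*\le2\lambda\|\Delta_k\|_n+\mu J(b_k,f_{0k}),$$
so the term is at most $C\lambda(\|\Delta_k\|_\mu+\|b_k\|_\mu)$. Taking $h=b_k$ in (A.16) gives $\|b_k\|_\mu\le C\{\lambda+\|(\Gamma_n\Delta)_k\|_\mu\}$. Summing over at most $s$ indices,
$$\|\Delta\|_\mu^2\le C\sqrt s\,\lambda\|\Delta\|_\mu+Cs\lambda^2.$$
This proves (a).

*Theorem 2.3(b).* We apply triangular truncation to the Gauss–Seidel iteration, as in Oswald (1994). Write $Q(f)=\langle f,Af\rangle_*$, where $A=I+H+H^*$ and $H$ is strictly lower triangular. Then $\|H\|\le C\log q$. Let $\widetilde f$ be the fixed point for zero thresholds. Identity (A.17) with $b=0$ gives $\|\widetilde f-f_0\|_\mu\le C\lambda\sqrt q$.

Put $z=g-\widetilde f$, and mark the next sweep by $+$. Then
$$(I+H)z^++H^*z=Hb^++H^*b=:w.$$
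With $d=z^+-z$, we have $Az^+=w+H^*d$ and $Az=w-(I+H)d$. Hence
$$Q(z^+)-Q(z)=2\langle w,d\rangle_*-\|d\|_*^2,\qquad Q(z^+)\le C(\|w\|_*^2+\|d\|_*^2\log^2q).$$
These imply
$$\{1+(C\log^2q)^{-1}\}\,Q(z^+)\le Q(z)+3\|w\|_*^2.$$
The number $x=\limsup\|z\|_*$ is finite by Lemma A.1. It therefore satisfies $x\le C\log q\,\limsup\|w\|_*$.

Split the sample covariance into the population covariance and $D$, and truncate each part. Since $\|b_k\|\le2\lambda+\sqrt{\eta_n}\|b_k\|_\mu$, we obtain
$$\|Hb\|_*+\|H^*b\|_*\le C\log q\,(\lambda\sqrt q+\sqrt{\eta_n}\|b\|_\mu).$$
Further, $J(b_k)\le J(g_k)$ gives $\|b_k\|_*\le2\lambda+\sqrt\mu+\|g_k-f_{0k}\|_\mu$. So $\|b\|_\mu\le C(\lambda\sqrt q+\|z\|_*)$, and
$$x\le C\log^2q\,(\lambda\sqrt q+\sqrt{\eta_n}\,x).$$
As $\sqrt{\eta_n}\log^2q\to0$, we get $x\le C\lambda\sqrt q\log^2q$. The claim follows from $f-f_0=z-b+\widetilde f-f_0$.

*Proposition 2.5.* As a function of $f_k$, the criterion (2.4) equals $\frac12\|f_k-g_k\|_*^2+\lambda_k\|f_k\|_*$ plus a constant. Also $\|g_k\|_*^2=\langle R_k,g_k\rangle_n$. The modified update is therefore the exact block minimizer, and it lowers (2.4) by at least half the squared $*$-norm of the step.

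By regularity, (2.4) is strictly convex and coercive on the finite-dimensional space of spline fits. So the iterates are bounded, the steps tend to zero, and every limit point minimizes (2.4) in each block. The nonsmooth part is separable, so such a point is the unique minimizer. It satisfies (A.15) and (A.16), and the proof of Theorem 2.3(a) applies. □

### A.5 Proof of Corollary 2.4

Put $\omega_n^2=\sigma^2\operatorname{tr}(K^2)/n\asymp n^{-4/5}$ and $\lambda=\frac23\bar\lambda\omega_n^{-\gamma}$. Then (2.3) holds. We first verify (C4).

Let $T:\mathbb R^p\to\mathcal H^q$ be the sample cross-covariance of $\mathbf x_i\in\mathbb R^p$ with the vectors $X_i$ of Lemma A.2. By independence, $\|T\|=O_P(\sqrt q\,n^{-2/5})=o_P(1)$. Profiling out $\boldsymbol\beta$ replaces $\Gamma_n$ by $\widetilde\Gamma=\Gamma_n-T\widehat\Sigma^{-1}T^*$, where $\widehat\Sigma$ is the sample covariance of $\mathbf x$.

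Let $\mathbf K=\operatorname{diag}(K,\dots,K)$ and $A=\widetilde\Gamma+I-\mathbf K$. By (C1), $\|A^{-1}\|\le2/c_0$ with probability tending to one. The true components are linear, so they are not penalized. Given the design, $\widetilde f-f_0$ is therefore centered Gaussian with covariance $\sigma^2A^{-1}\widetilde\Gamma A^{-1}/n$.

Call an operator *negligible* if it is the sum of an operator of bounded rank and bounded norm and an operator of norm $o_P(1)$. The operator $\Gamma-\mathbf K$ has blocks $K\Lambda_k\Lambda_j^*$ off the diagonal and zero on it. It is thus within $O(1/N)$ of a bounded operator of rank at most eight. Hence $\widetilde\Gamma-\mathbf K$, $A^{-1}-I$ and $A^{-1}\widetilde\Gamma A^{-1}-\mathbf K$ are all negligible.

We have $\operatorname{tr}(\Gamma_n)_{kk}\le Cn^{1/5}$ and $\|(\Gamma_n)_{kk}-K\|\le\eta_n$. So, uniformly in $k$,
$$E\big(\|\widetilde f_k-f_{0k}\|_n^2\mid\text{design}\big)=\frac{\sigma^2}n\operatorname{tr}\{(\Gamma_n)_{kk}(A^{-1}\widetilde\Gamma A^{-1})_{kk}\}=\{1+o_P(1)\}\,\omega_n^2.$$
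By Gaussian concentration and a union bound, each of these norms differs from its conditional root mean square by $O_P\{(\log n/n)^{1/2}\}=o_P(\omega_n)$, uniformly in $k$.

For irrelevant $k$ this gives $\lambda_k=\{3/2+o_P(1)\}\lambda$ uniformly. For relevant $k$, $\|\widetilde f_k\|_n$ has order $\rho\gg\omega_n$, so $\lambda_k=o_P(\lambda)$. Thus (C4) holds.

Finally, $\|\widetilde f-f_0\|_\mu=O_P(\sqrt q\,n^{-2/5})$, so
$$\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0=\widehat\Sigma^{-1}\{\langle\mathbf x,\epsilon\rangle_n-T^*(\widetilde f-f_0)\}=o_P(1).$$
Using the response $y-\mathbf X\widetilde{\boldsymbol\beta}$ replaces $\zeta$ in (A.1) by $\zeta+T(\boldsymbol\beta_0-\widetilde{\boldsymbol\beta})$, whose norm is $o_P(\rho)$. Section A.3 used no other property of $\zeta$, so its conclusions hold. □
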